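# Saturation of decay rates for second-order dynamics with non-constant Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast Niederländer's second-order system with Hessian-driven damping can approach the minimizer of a function $f$ subject to a feasible constraint $Ax=b$ in a real Hilbert space. The function $f$ is strongly convex, its Hessian is Lipschitz continuous on bounded sets, and the initial velocity is the negative gradient. If the gradient at the minimizer lies in the range of $A^*A$, we show that the energy satisfies $\int_0^\infty t^2E(t)\,\mathrm dt<+\infty$ and that the distance to the minimizer is $o(1/t)$. For quadratic $f$, more regular data give rates of every order. We prove that this fails for each non-quadratic $f$ on a separable infinite-dimensional space. Every non-increasing $\psi\ge0$ with $\int_1^\infty t^2\psi(t)\,\mathrm dt<+\infty$ is eventually a lower bound on the energy, for a suitable constraint and starting point at which the second-order Taylor polynomial of $f$ at the minimizer gives exponential convergence. For each fixed constraint with non-closed range and each non-optimal starting point, arbitrarily small smooth perturbations of $f$ also rule out every rate $\mathcal O(t^{-\nu})$, $\nu>1$, for the distance.

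**Key words.** dissipative inertial dynamics, Hessian-driven damping, lower bounds, source conditions, saturation, convex minimization

**AMS subject classifications.** 37N40, 46N10, 47A52, 65K05, 90C25

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, let $b\in\operatorname{ran}A$, and put $h(x)=Ax-b$. For a smooth strongly convex function $f:X\to\mathbb R$, Niederländer [9] approached the problem

$$\inf\{f(x)\mid h(x)=0\}\tag{P}$$

through the inertial dynamics

$$\ddot x+\nabla^2f(x)\dot x+\nabla\|h(x)\|^2/2=0.\tag{ID}$$

He proved that the solution with the *preselected* initial data $(x_0,-\nabla f(x_0))$ converges strongly to the minimizer $\bar x$ of (P), and that the energy

$$E(t)=\|\dot x(t)\|^2+\|h(x(t))\|^2$$

is $o(1/t)$. He obtained exponential rates when $A$ is bounded from below, the Hessian is bounded, and

$$2D_f(y,x)\ge\langle\nabla^2f(x)(y-x),y-x\rangle,\quad\forall x,y\in X.\tag{C}$$

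Here $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is the Bregman distance. As noted in [9], condition (C) essentially means that $f$ is quadratic.

We determine how far the estimate $o(1/t)$ can be improved by regularity of the data when the range of $A$ need not be closed. The answer depends on $f$ precisely through condition (C).

### Motivation and perspectives

*The quadratic case.* For $f=\alpha\|\cdot\|^2/2$, the system (ID) is the heavy ball method for the equation $Ax=b$. If $x_0=0$, the source condition $\bar x\in\operatorname{ran}(A^*A)^\nu$ gives $\|x(t)-\bar x\|=\mathcal O(t^{-\nu})$, for any $\nu>0$; see Zhang and Hofmann [12] and Boţ, Dong, Elbau, and Scherzer [1]. By contrast, Tikhonov regularization gains nothing from regularity beyond $\nu=1$ and is said to *saturate*; cf. [2].

*Non-quadratic objectives.* For the Arrow–Hurwicz system, which is the first-order form of (ID), the existence of a Lagrange multiplier gives a primal-dual gap of order $o(t^{-1/2})$ [10, Theorem 3.1]. This implies $\|x(t)-\bar x\|=o(t^{-1/4})$. For the flow without inertia, Jin and Wang [6] derived rates under variational source conditions, which correspond to $\nu\le1/2$.

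Higher orders are known for variational regularization. Grasmair [4] treats $\nu\le1$, and Sprung and Hohage [11] pass beyond $\nu=1$ with a fixed number of Bregman steps and a vanishing regularization parameter. Since the solutions of (ID) converge strongly, one might expect a smooth $f$ to behave eventually like its Taylor polynomial at $\bar x$, with no saturation. We show that this expectation is correct up to order one and false beyond it.

*An analogy with fluid dynamics.* The obstruction is the time integral of the nonlinear part of $\nabla f$ along the whole trajectory. A similar integral limits the decay of Navier–Stokes flows; see Miyakawa and Schonbek [7] and Fujigaki and Miyakawa [3]. We take this viewpoint from those works. The additional difficulty here is that the integral must be irregular with respect to the operator $A$, on which it itself depends.

### Presentation of the results

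We assume that $f$ is strongly convex with a Hessian that is Lipschitz continuous on bounded sets, and we describe the results for preselected initial data.

For $0<\nu<1$, we characterize the rate $\|x(t)-\bar x\|=\mathcal O(t^{-\nu})$ by a condition on $\nabla f(\bar x)$ and $A$ alone. At the endpoint, $\nabla f(\bar x)\in\operatorname{ran}A^*A$ implies

$$\int_0^\infty t^2E(t)\,\mathrm dt<+\infty,\qquad E(t)=o\Big(\frac1{t^3}\Big),\qquad\|x(t)-\bar x\|=o\Big(\frac1t\Big).\tag{1.1}$$

Let $\bar f$ be the second-order Taylor polynomial of $f$ at $\bar x$. We call the triple $(A,b,x_0)$ *well prepared* if the solution of (ID) for $\bar f$, issued from $(x_0,-\nabla\bar f(x_0))$, converges to $\bar x$ exponentially.

Our main result, Theorem 5.2, applies to every non-quadratic $f$ on a separable infinite-dimensional space. It states that a non-increasing function $\psi\ge0$ is eventually a lower bound on the energy for some well-prepared triple if and only if

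$$\int_1^\infty t^2\psi(t)\,\mathrm dt<+\infty.$$

Thus (1.1) is optimal for each such $f$, however smooth it is and however close to a quadratic. For instance, one can have $\|x(t)-\bar x\|\ge1/(t\log t)$ for all large $t$ while the Taylor polynomial gives exponential convergence.

In that theorem, the constraint is built from $f$ and $\psi$. Theorem 6.1 instead fixes any constraint with non-closed range and any $x_0\ne\bar x$, with $\nabla f(\bar x)\in\operatorname{ran}A^*A$. It shows that generic small perturbations of $f$, supported away from $x_0$ and $\bar x$, violate any prescribed improvement of $E(t)=o(t^{-3})$ along a sequence of times.

### Organization of the paper

Section 2 contains the energy estimates, and section 3 the upper bounds. In section 4, we identify the leading term of the solutions and derive a lower bound from it. Section 5 treats a fixed objective and section 6 a fixed constraint. Section 7 gives an explicit example.

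## 2. General properties

Our standing assumptions are the following:

- **(A1)** $f$ is twice continuously differentiable, and there is $\alpha>0$ with $\langle\nabla^2f(x)y,y\rangle\ge\alpha\|y\|^2$ for all $x,y\in X$;
- **(A2)** $\nabla^2f$ is Lipschitz continuous on bounded sets;
- **(A3)** $A\in\mathcal B(X,Y)$ and $b\in\operatorname{ran}A$.

We use three facts from [9, Theorems 2.1 and 4.3, Corollary 4.7]. For all initial data $(x_0,v_0)$, the system (ID) has a unique solution on $[0,+\infty)$. This solution converges strongly to a point $\bar x$ with $A\bar x=b$. If $v_0=-\nabla f(x_0)$, then $\bar x$ is the minimizer of (P).

We write $u=x-\bar x$, $B=A^*A$, $H=\nabla^2f(\bar x)$, and

$$G(u)=\nabla f(\bar x+u)-\nabla f(\bar x),\qquad N(u)=G(u)-Hu.$$

Then (ID) takes the form

$$\dot u+G(u)=q,\qquad\dot q=-Bu,\tag{2.1}$$

with $u_0=x_0-\bar x$ and $q_0=v_0+\nabla f(x_0)-\nabla f(\bar x)$. For preselected data, $q_0=-\nabla f(\bar x)$.

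The letters $c$ and $C$ denote positive constants that may change from line to line. In this section, they depend only on $\alpha$, on bounds for $\nabla^2f$ and its Lipschitz constants on balls, and on a bound $R$ for $\|A\|$, $\|\bar x\|$, $\|x_0\|$ and $\|v_0\|$. By (A2), on bounded sets we have

$$\|N(u)\|\le C\|u\|^2,\qquad\|N(u)-N(\tilde u)\|\le C(\|u\|+\|\tilde u\|)\|u-\tilde u\|.\tag{2.2}$$

We start from the Lyapunov function of [9, Theorem 3.1],

$$V=\langle u,\dot u\rangle+D_f(\bar x,x)+E/\alpha.$$

**Lemma 2.1.** *The functions $E$ and $V$ are non-increasing. Moreover,*

*(i) $c(\|u\|^2+E)\le V\le C(\|u\|^2+E)$;*

*(ii) $tE(2t)\le\int_t^\infty E\,\mathrm ds\le V(t)$;*

*(iii) $\int_0^t(1+s)V\,\mathrm ds\le C+C\int_0^t(1+s)\|u\|^2\,\mathrm ds$;*

*(iv) if $\|u(t)\|=\mathcal O(t^{-\nu})$ for some $\nu>0$, then $V(t)=\mathcal O(t^{-2\nu})$ and $E(t)=\mathcal O(t^{-1-2\nu})$.*

*Proof.* From (ID) and (A1), we get

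$$\dot E\le-2\alpha\|\dot u\|^2,\qquad\frac{\mathrm d}{\mathrm dt}\big(\langle u,\dot u\rangle+D_f(\bar x,x)\big)=\|\dot u\|^2-\|Au\|^2.$$

Hence $\dot V\le-E$. Since $|\langle u,\dot u\rangle|\le\frac\alpha3\|u\|^2+\frac3{4\alpha}\|\dot u\|^2$, we also have

$$V\ge\frac\alpha6\|u\|^2+\frac1{4\alpha}E.$$

It follows that $\|u\|\le C$, and therefore $D_f(\bar x,x)\le C\|u\|^2$. This proves (i) and (ii).

An integration by parts gives

$$\int_0^t(1+s)E\,\mathrm ds\le V(0)+\int_0^tV\,\mathrm ds\le C+C\int_0^t\|u\|^2\,\mathrm ds,$$

and (iii) follows from (i). Finally, (i) gives $\dot V\le-cV+\|u\|^2$, which together with (ii) yields (iv). ∎

Next we apply the same multipliers to a primitive of the solution. This device is familiar from wave equations; see Morawetz [8] and Ikehata and Matsuyama [5]. Given any $y_0\in X$, set

$$y(t)=y_0-\int_0^tu\,\mathrm ds,\qquad r=q_0-By_0.$$

Then (2.1) becomes

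$$\dot u+G(u)=By+r,\qquad\dot y=-u.\tag{2.3}$$

**Lemma 2.2.** *With $C$ independent of $y_0$, it holds for all $t\ge0$ that*

$$\|y(t)\|^2+(1+t)^2V(t)+\int_0^t(1+s)V\,\mathrm ds\le C\Theta(t)^2,$$

*where $\Theta(t)=1+\|y_0\|+(1+t)\|r\|+\int_0^t\|u\|^2\,\mathrm ds$.*

*Proof.* Let $W=\|u\|^2+\|Ay\|^2$. By (2.3),

$$\dot W=2\langle u,r-G(u)\rangle\le-2\alpha\|u\|^2+2\|u\|\|r\|\le-\alpha\|u\|^2+\|r\|^2/\alpha.\tag{2.4}$$

Put $U=-\langle y,u\rangle+\langle Hy,y\rangle/2+W/\alpha$. As above, $U\ge\frac\alpha6\|y\|^2+\frac1{4\alpha}W$. Moreover,

$$\frac{\mathrm d}{\mathrm dt}\big(-\langle y,u\rangle+\langle Hy,y\rangle/2\big)=\|u\|^2-\|Ay\|^2+\langle y,N(u)-r\rangle.$$

Using (2.2) and the first inequality in (2.4), we obtain

$$\dot U+W\le C\sqrt U\,(\|u\|^2+\|r\|).$$

Since $U(0)\le C(1+\|y_0\|)^2$, integration and Young's inequality give

$$\sup_{[0,t]}U+\int_0^tW\,\mathrm ds\le C\Theta(t)^2.$$

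We now multiply (2.4) by $1+s$ and integrate:

$$\alpha\int_0^t(1+s)\|u\|^2\,\mathrm ds\le W(0)+\int_0^tW\,\mathrm ds+(1+t)^2\|r\|^2/\alpha\le C\Theta(t)^2.$$

The result follows from Lemma 2.1(iii) and the inequality $(1+t)^2V(t)\le V(0)+2\int_0^t(1+s)V\,\mathrm ds$. ∎

We also need to compare solutions that belong to different data.

**Lemma 2.3.** *Let $(u,y)$ and $(\tilde u,\tilde y)$ solve (2.3) with $r=0$, for pairs $(G,B)$ and $(\tilde G,\tilde B)$ arising from data that satisfy (A1)–(A3). Put $\rho=(\tilde B-B)y-(\tilde G-G)(u)$. Then, for $0<T\le+\infty$,*

$$\|\tilde u-u\|_{\mathcal L^2(0,T)}\le C\big(\|\tilde u_0-u_0\|+\|\tilde y_0-y_0\|+\|\rho\|_{\mathcal L^2(0,T)}\big).$$

*Proof.* Subtracting the two systems and using the strong monotonicity of $\tilde G$, we find

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\big(\|\tilde u-u\|^2+\langle\tilde B(\tilde y-y),\tilde y-y\rangle\big)&=2\langle\tilde u-u,\rho-\tilde G(\tilde u)+\tilde G(u)\rangle\\&\le-\alpha\|\tilde u-u\|^2+\|\rho\|^2/\alpha.\end{aligned}$$

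Integration over $(0,T)$ gives the claim. ∎

## 3. Decay rate estimates

We begin with the source condition of order one. Whenever $q_0=By_0$, we fix such a $y_0$ and let $R$ be a bound for $\|y_0\|$ as well.

**Theorem 3.1.** *Suppose that $q_0=By_0$. Then, for all $t\ge0$,*

$$\|y(t)\|\le C,\qquad\|u(t)\|\le\frac C{1+t},\qquad E(t)\le\frac C{(1+t)^3}.\tag{3.1}$$

*Moreover,*

$$\int_0^\infty\big(t\|x(t)-\bar x\|^2+t^2E(t)\big)\,\mathrm dt<+\infty,$$

*and $\|x(t)-\bar x\|=o(1/t)$ and $E(t)=o(1/t^3)$ as $t\to+\infty$.*

*Proof.* Since $r=0$, inequality (2.4) gives $\int_0^\infty\|u\|^2\,\mathrm dt\le W(0)/\alpha$. Hence $\Theta\le C$. Lemmas 2.1 and 2.2 now give (3.1) and $\int_0^\infty tV\,\mathrm dt\le C$. By Fubini's theorem,

$$\int_0^\infty t^2E(t)\,\mathrm dt=2\int_0^\infty t\int_t^\infty E(s)\,\mathrm ds\,\mathrm dt\le2\int_0^\infty tV(t)\,\mathrm dt.$$

As $V$ is non-increasing, $t^2V(t)\le4\int_{t/2}^tsV\,\mathrm ds\to0$. The last two assertions follow from Lemma 2.1(i)–(ii). ∎

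Below order one, the rate is governed exactly by the K-functional

$$\mathcal K(t)=\inf_{z\in X}\big(\|z\|+t\|q_0-Bz\|\big).$$

**Proposition 3.2.** *Let $0<\nu<1$. Then $\|x(t)-\bar x\|=\mathcal O(t^{-\nu})$ if and only if $\mathcal K(t)=\mathcal O(t^{1-\nu})$. Both estimates hold when $q_0\in\operatorname{ran}B^\nu$.*

*Proof.* Suppose that $\mathcal K(t)=\mathcal O(t^{1-\nu})$, and let $I(t)=1+\int_0^tV\,\mathrm ds$. Minimizing over $y_0$ in Lemma 2.2 gives

$$\dot I(t)=V(t)\le\mathcal O(t^{-2\nu})+C\big(I(t)/t\big)^2,\quad t\ge1.\tag{3.2}$$

Since $V(t)\to0$, we have $I(t)/t\to0$. Thus $\dot I\le\mathcal O(t^{-\nu})+\frac{1-\nu}{2t}I$ for large $t$, which implies $I(t)=\mathcal O(t^{1-\nu})$. Inserting this in (3.2) gives $V(t)=\mathcal O(t^{-2\nu})$.

Conversely, the choice $z=\int_0^tu\,\mathrm ds$ shows that $\mathcal K(t)\le\int_0^t\|u\|\,\mathrm ds+t\|q(t)\|$. Since $\|q\|\le C\sqrt V$, the required bound follows from Lemma 2.1(iv).

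Finally, let $q_0=B^\nu w$ and $z=(B+t^{-1}\mathrm{Id})^{-1}q_0$. The spectral theorem gives $t\|q_0-Bz\|=\|z\|\le t^{1-\nu}\|w\|$. ∎

*Remark 3.3.* For quadratic $f$, Theorem 3.1 can be iterated. In this case $(u,\dot u)=\mathrm e^{tM}(u_0,v_0)$ with $M(u,v)=(v,-Hv-Bu)$, and data of the form $M(w,z)$ have $q_0=-Bw$. The proof of Theorem 3.1 uses no property of $\bar x$ other than $A\bar x=b$, so it gives $\|M\mathrm e^{tM}\|\le C/t$. Hence

$$\|M^k\mathrm e^{tM}\|\le\|M\mathrm e^{tM/k}\|^k\le(Ck/t)^k.$$

Data in $\operatorname{ran}M^k$ therefore give the rate $\mathcal O(t^{-k})$, for every $k$.

## 4. Asymptotic analysis

Throughout this section, we assume that $q_0=By_0$. By (2.2) and (3.1), the *moment*

$$m=Hy_0-u_0+\int_0^\infty N(u(t))\,\mathrm dt\tag{4.1}$$

is well defined, and

$$\int_T^\infty\|N(u(t))\|\,\mathrm dt\le\frac C{1+T}.\tag{4.2}$$

### 4.1. The leading term

The moment determines the solution up to an error of higher order.

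**Proposition 4.1.** *Let $K=BH^{-1}$. Then, as $t\to+\infty$,*

$$H(x(t)-\bar x)=K\mathrm e^{-tK}m+\mathcal O(t^{-3/2}\log t).$$

*Proof.* The operator $K$ is self-adjoint and positive semidefinite for the inner product $\langle H^{-1}\cdot,\cdot\rangle$. Hence $\|K^i\mathrm e^{-tK}\|\le C(1+t)^{-i}$ for $i=1,2$.

Let $F=\dot u+N(u)$. Then $\|F(t)\|\le C(1+t)^{-3/2}$, $Hu=q-F$, and $m=Hy_0+\int_0^\infty F\,\mathrm ds$. Since $\dot q=-Kq+KF$ and $q_0=KHy_0$, we have

$$\begin{aligned}q(t)-K\mathrm e^{-tK}m={}&\int_0^{t/2}K\big(\mathrm e^{-(t-s)K}-\mathrm e^{-tK}\big)F(s)\,\mathrm ds\\&+\int_{t/2}^tK\mathrm e^{-(t-s)K}F(s)\,\mathrm ds-K\mathrm e^{-tK}\int_{t/2}^\infty F(s)\,\mathrm ds.\end{aligned}$$

The operator in the first integral has norm at most $Cs/t^2$. The three terms are therefore $\mathcal O(t^{-3/2})$, $\mathcal O(t^{-3/2}\log t)$ and $\mathcal O(t^{-3/2})$, respectively. ∎

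A rate beyond order one thus requires regularity of $m$. Unlike $q_0$, this vector depends on the values of $\nabla f$ along the entire trajectory.

### 4.2. A lower bound on the energy

We now test the moment against approximate eigenvectors.

**Lemma 4.2.** *Let $0<\mu\le1/2$, and let $w\in X$ satisfy $\|w\|\le R$ and $\|Bw-\mu Hw\|\le R\mu^2$. Then*

$$|\langle m,w\rangle|\le C\Big(\sqrt{\mu^{-3}E(1/\mu)}+\mu\log(1/\mu)\Big).$$

*Proof.* Let $\zeta=\langle Hy-u,w\rangle$. By (3.1),

$$\langle By,w\rangle=\mu\zeta+\mu\langle u,w\rangle+\langle y,Bw-\mu Hw\rangle=\mu\zeta+\mathcal O\Big(\frac\mu{1+t}+\mu^2\Big).\tag{4.3}$$

By (2.3), we have $\dot\zeta=\langle N(u)-By,w\rangle$. For $1/\mu\le t\le2/\mu$, it follows that

$$\begin{aligned}\mathrm e^{\mu t}\zeta(t)&=\zeta(0)+\int_0^t\mathrm e^{\mu s}\langle N(u(s)),w\rangle\,\mathrm ds+\mathcal O(\mu\log(1/\mu))\\&=\langle m,w\rangle+\mathcal O(\mu\log(1/\mu)).\end{aligned}$$

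The second equality uses (4.2), the bound $\|N(u(s))\|\le C(1+s)^{-2}$, and $\mathrm e^{\mu s}-1\le\mathrm e^2\mu s$. Substituting in (4.3), we obtain on the same interval

$$\langle By(t),w\rangle=\mu\mathrm e^{-\mu t}\langle m,w\rangle+\mathcal O(\mu^2\log(1/\mu)).$$

The derivative of the left-hand side is $-\langle Au,Aw\rangle$. Since $\|Aw\|^2\le C\mu$ and $E$ is non-increasing, its modulus is at most $C\sqrt{\mu E(1/\mu)}$. Comparing the two endpoints of the interval gives

$$\mu(\mathrm e^{-1}-\mathrm e^{-2})|\langle m,w\rangle|\le C\sqrt{E(1/\mu)/\mu}+C\mu^2\log(1/\mu),$$

which is the assertion. ∎

**Corollary 4.3.** *Suppose that, for all large $j$, there are $w_j\in X$ and $\sigma_j>0$ with*

$$\|w_j\|\le R,\qquad\|Bw_j-2^{-j}Hw_j\|\le R4^{-j},\qquad|\langle m,w_j\rangle|\ge\sigma_j,$$

*where $\liminf j\sigma_j>0$. Then, for all large $j$ and all $t\in[2^{j-2},2^{j-1}]$,*

$$E(t)\ge c\,8^{-j}\sigma_j^2\quad\text{and}\quad\|x(t)-\bar x\|^2\ge c\,t\,8^{-j}\sigma_j^2.$$

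*Proof.* Since $j2^{-j}=o(\sigma_j)$, Lemma 4.2 gives

$$E(t)\ge E(2t)\ge E(2^j)\ge c\,8^{-j}\sigma_j^2.$$

By Lemma 2.1(i)–(ii) and (3.1),

$$\|u(t)\|^2\ge c\,tE(2t)-E(t)\ge t\,8^{-j}(c\sigma_j^2-C2^{-j}).$$

It remains to observe that $2^{-j}=o(\sigma_j^2)$. ∎

## 5. The case of a non-quadratic objective

In this section, $X$ is separable and infinite-dimensional, $Y=X$, and all initial data are preselected. By a quadratic function we mean one with constant Hessian.

When $A$ is small, the solution of (ID) initially follows the steepest descent flow of $f$. We first show that this phase can produce a non-zero moment.

Let $x_*$ be the unconstrained minimizer of $f$, and put $H_*=\nabla^2f(x_*)$ and $N_*(u)=\nabla f(x_*+u)-H_*u$. For $\xi\in X$, let $u_\xi$ solve

$$\dot u+\nabla f(x_*+u)=0,\qquad u(0)=\xi.$$

Since $\|u_\xi(t)\|\le\mathrm e^{-\alpha t}\|\xi\|$, we may define

$$m_*(\xi)=\int_0^\infty N_*(u_\xi(t))\,\mathrm dt,$$

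and $m_*(\xi)=\mathcal O(\|\xi\|^2)$ as $\xi\to0$. A refinement of the main result will use the transversality condition

$$\exists\xi\in X\quad\nabla f(x_*+\xi)\notin\operatorname{span}\{\xi,H_*\xi\}.\tag{T}$$

**Lemma 5.1.** *If $f$ is not quadratic, there exist $\xi,d\in X$ such that*

$$\langle d,H_*^{-1}\xi\rangle>0\quad\text{and}\quad m_*(\xi)\notin\mathbb Rd.$$

*If (T) holds, one can take $d=\xi$.*

*Proof.* The semigroup property gives

$$\frac{\mathrm d}{\mathrm dt}m_*(u_\xi(t))=-N_*(u_\xi(t)).\tag{5.1}$$

As $N_*$ does not vanish identically, there is $\xi\ne0$ with $m_*(\xi)\ne0$. It suffices to choose $d$ in the open half-space $\langle\cdot,H_*^{-1}\xi\rangle>0$ and off the line $\mathbb Rm_*(\xi)$.

For the second assertion, suppose that $m_*(\xi)\in\mathbb R\xi$ for every $\xi$. Fix $\xi\ne0$ and write $u=u_\xi$, which never vanishes by uniqueness. Then $u-m_*(u)=\omega u$ for a scalar $\mathcal C^1$ function $\omega$ with $\omega(t)\to1$. Differentiating and using (5.1), we get

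$$\omega\nabla f(x_*+u)=\dot\omega u+H_*u.$$

Taking the inner product with $u$ shows that $\dot\omega<0$ at every zero of $\omega$. This is impossible at the last zero, so $\omega$ has no zeros. Setting $t=0$ gives $\nabla f(x_*+\xi)\in\operatorname{span}\{\xi,H_*\xi\}$. As $\xi$ was arbitrary, (T) fails. ∎

**Theorem 5.2.** *Let $f$ satisfy (A1)–(A2) on a separable infinite-dimensional space, and suppose that $f$ is not quadratic. For a non-increasing function $\psi:[1,+\infty)\to[0,+\infty)$, the following assertions are equivalent:*

*(i) $\int_1^\infty t^2\psi(t)\,\mathrm dt<+\infty$;*

*(ii) there is a well-prepared triple such that $E(t)\ge\psi(t)$ for all large $t$;*

*(iii) there is a well-prepared triple, with $A$ compact and injective, such that*

$$E(t)\ge\psi(t)\quad\text{and}\quad\|x(t)-\bar x\|^2\ge t\psi(t)\quad\text{for all large }t.$$

*If (i) and (T) hold, the triple in (iii) can be chosen so that $\nabla f(\bar x)$ is an eigenvector of $BH^{-1}$ with a positive eigenvalue. In particular, $\nabla f(\bar x)$ then lies in the range of every power of $BH^{-1}$.*

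*Proof.* Clearly (iii) implies (ii). Suppose that (ii) holds. The systems (2.1) for $f$ and for $\bar f$ have the same $q_0=-\nabla f(\bar x)$. For $\bar f$, the function $u$ is integrable and $q(t)\to0$, so $q_0=B\int_0^\infty u\,\mathrm dt$. Theorem 3.1, applied to $f$, now gives (i).

We prove in four steps that (i) implies (iii).

*Step 1: A family of well-prepared triples.* Take $\xi$ and $d$ from Lemma 5.1. For $\eta>0$, let $\bar x$ be the minimizer of $f+\eta\langle d,\cdot\rangle$. Then $\nabla f(\bar x)=-\eta d$, and $\bar x\to x_*$ as $\eta\to0$. Put

$$H=\nabla^2f(\bar x),\qquad y_0=H^{-1}\xi.$$

For small $\eta$, we have $\langle d,y_0\rangle>0$. Let $\mathcal A$ be the set of self-adjoint positive semidefinite operators $B$ with

$$\|B\|\le\alpha^2/8\quad\text{and}\quad By_0=\eta d.$$

For small $\eta$, it contains the rank-one operator $B_0=\eta\langle d,\cdot\rangle d/\langle d,y_0\rangle$.

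Every operator $\Gamma$ with $\|\Gamma-H\|\le\alpha/2$ satisfies $\langle\Gamma z,z\rangle\ge\alpha\|z\|^2/2$, and hence $\|\Gamma^{-1}\|\le2/\alpha$. For $B\in\mathcal A$, the map $\Gamma\mapsto H-B\Gamma^{-1}$ is therefore a contraction of this ball, with constant $1/2$. Its fixed point $\Gamma_B$ satisfies

$$H\Gamma_B-\Gamma_B^2=B,\qquad\|\Gamma_B-H\|\le\frac2\alpha\|B\|,\qquad\|\Gamma_B-\Gamma_{\tilde B}\|\le\frac4\alpha\|B-\tilde B\|.\tag{5.2}$$

We associate with $B\in\mathcal A$ the triple

$$A=B^{1/2},\qquad b=A\bar x,\qquad x_0=\bar x+\Gamma_By_0.$$

Since $\nabla f(\bar x)=-By_0$, the point $\bar x$ is the minimizer of (P), and $q_0=By_0$.

By (5.2), the functions $y=\mathrm e^{-t\Gamma_B}y_0$ and $u=\Gamma_By$ satisfy $\dot u+Hu=By$ and $\dot y=-u$. Thus $\bar x+u$ is the solution of (ID) for $\bar f$ with preselected data. As $\|u(t)\|=\mathcal O(\mathrm e^{-\alpha t/2})$, the triple is well prepared.

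*Step 2: Dependence of the moment on $B$.* Let $m(B)$ be the moment (4.1) of the solution for $f$ associated with $B\in\mathcal A$. The constants in (3.1) and (4.2) are uniform in $B\in\mathcal A$ and in small $\eta$.

First let $\eta\to0$. Then $H\to H_*$, $B_0\to0$ and $\Gamma_{B_0}y_0\to\xi=Hy_0$. Moreover, $N\to N_*$ uniformly on bounded sets. We apply Lemma 2.3, comparing with the system for $\bar x=x_*$, $B=0$, $u_0=\xi$ and $y_0=H_*^{-1}\xi$. It shows that the function $u$ associated with $B_0$ tends to $u_\xi$ in $\mathcal L^2(0,T)$ for every finite $T$. By (4.2), it follows that $m(B_0)\to m_*(\xi)$.

We may therefore fix $\eta>0$ such that

$$m(B_0)\notin\mathbb Rd\quad\text{and}\quad\|B_0\|\le\alpha^2/16.$$

From now on, constants may depend on this choice.

Let $B,\tilde B\in\mathcal A$ and $\varepsilon=\|B-\tilde B\|>0$. Lemma 2.3, (5.2) and (3.1) give $\|\tilde u-u\|_{\mathcal L^2(0,T)}\le C\varepsilon(1+\sqrt T)$. By (2.2), the Cauchy–Schwarz inequality and (4.2),

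$$\|m(B)-m(\tilde B)\|\le C\varepsilon(1+\sqrt T)+C/T.$$

The choice $T=\varepsilon^{-2/3}$ yields

$$\|m(B)-m(\tilde B)\|\le C\|B-\tilde B\|^{2/3}.\tag{5.3}$$

*Step 3: An operator for which its own moment is irregular.* By (i) and the monotonicity of $\psi$, the series $\sum_{j\ge2}8^j\psi(2^{j-2})$ converges. Hence there is a square-summable sequence $(\sigma_j)$ with

$$\sigma_j\ge1/j\quad\text{and}\quad8^j\psi(2^{j-2})=o(\sigma_j^2).\tag{5.4}$$

Equip the hyperplane $Z=\{d\}^\perp$ with the inner product $(\cdot,\cdot)=\langle H\cdot,\cdot\rangle$ and the corresponding norm $|\cdot|$. Let $\Pi:X\to X$ be the projection onto $Z$ along $y_0$. For an orthonormal basis $\mathbf w=(w_j)_{j\ge J}$ of $Z$, define

$$B_{\mathbf w}=B_0+\sum_{j\ge J}2^{-j}\langle a_j,\cdot\rangle a_j,\qquad a_j=\Pi^*Hw_j.$$

By Bessel's inequality, the part of this sum with $j\ge n$ has norm at most $C2^{-n}$. Thus $B_{\mathbf w}$ is compact, and it belongs to $\mathcal A$ when $J$ is large. It is also injective: if $\langle B_{\mathbf w}z,z\rangle=0$, then $z\in Z$ and $(z,w_j)=0$ for all $j$.

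Define $p(B)\in Z$ by $(p(B),w)=\langle m(B),w\rangle$ for all $w\in Z$. By Step 2, $p(B_0)\ne0$. By (5.3), there is $C_1$, independent of $J$, such that $\delta_n=C_12^{-2n/3}$ satisfies

$$\begin{aligned}|p(B_{\mathbf w})-p(B_0)|&\le\delta_J,\\|p(B_{\mathbf w})-p(B_{\mathbf w'})|&\le\delta_n\quad\text{if }w_j=w_j'\text{ for all }j<n.\end{aligned}\tag{5.5}$$

Fix $J$ so large that, in addition,

$$\sum_{n\ge J}(n+1)\delta_n\le\frac12\quad\text{and}\quad\theta_J:=|p(B_0)|\Big(\sum_{j\ge J}\sigma_j^2\Big)^{-1/2}\ge2.$$

For $n\ge J$, we construct orthonormal bases $\mathbf w^n$ and numbers $\theta_n\ge3/2$ with the following properties. Writing $p_J=p(B_0)$ and $p_{n+1}=p(B_{\mathbf w^n})$, we require

$$(p_n,w_j^n)=\theta_n\sigma_j\ \text{ for }j\ge n,\qquad w_j^{n+1}=w_j^n\ \text{ for }j\le n.\tag{5.6}$$

A suitable basis $\mathbf w^J$ exists because the sequence $(\theta_J\sigma_j)_{j\ge J}$ has norm $|p_J|$ in $\ell^2$.

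Suppose that $\mathbf w^n$ has been constructed. By (5.5), $|p_{n+1}-p_n|\le\delta_n$. Let $Z_n$ be the closed span of $\{w_j^n\mid j>n\}$. Put $z=\sum_{j>n}\sigma_jw_j^n$, and let $z'$ be the orthogonal projection of $p_{n+1}$ onto $Z_n$. Then

$$|z'-\theta_nz|\le\delta_n\quad\text{and}\quad|z|\ge\frac1{n+1}.$$

Set $\theta_{n+1}=|z'|/|z|$. Then $|\theta_{n+1}-\theta_n|\le(n+1)\delta_n$, and summing these increments gives $\theta_{n+1}\ge3/2$.

Let $Q_n$ be the rotation of a plane in $Z_n$ that maps $\theta_{n+1}z$ to $z'$, extended by the identity on the orthogonal complement of that plane. Its distance to the identity is

$$\frac{|z'-\theta_{n+1}z|}{|z'|}\le\frac{2\delta_n}{\theta_{n+1}|z|}\le2(n+1)\delta_n.\tag{5.7}$$

Put $w_j^{n+1}=Q_nw_j^n$. The vectors with $j\le n$ are unchanged, and for $j>n$,

$$(p_{n+1},w_j^{n+1})=(z',Q_nw_j^n)=\theta_{n+1}(z,w_j^n)=\theta_{n+1}\sigma_j.$$

This completes the induction.

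The bounds (5.7) are summable, so the products $Q_n\cdots Q_J$ converge in norm to a unitary operator on $Z$. Hence the vectors $w_j=w_j^j$ form an orthonormal basis $\mathbf w$ of $Z$. Let $B=B_{\mathbf w}$. By (5.5), $|p(B)-p_n|\le\delta_n$, and (5.6) gives

$$\langle m(B),w_n\rangle\ge\tfrac32\sigma_n-\delta_n\ge\sigma_n,\quad\forall n\ge J.$$

*Step 4: Conclusion.* We have

$$Bw_j=2^{-j}a_j=2^{-j}(Hw_j-\kappa_j\eta d),\qquad\kappa_j=\frac{\langle\xi,w_j\rangle}{\eta\langle d,y_0\rangle},$$

and the sequence $(\kappa_j)$ is bounded. Since $By_0=\eta d$, the vectors $\tilde w_j=w_j+2^{-j}\kappa_jy_0$ satisfy

$$B\tilde w_j=2^{-j}Hw_j=2^{-j}H\tilde w_j+\mathcal O(4^{-j}).$$

Also $\langle m(B),\tilde w_j\rangle\ge\sigma_j/2$ for large $j$. Corollary 4.3 and (5.4) now give both inequalities in (iii).

Under (T), we take $d=\xi$. Then $BH^{-1}\nabla f(\bar x)=-\eta By_0=\eta\nabla f(\bar x)$, which proves the last assertion. ∎

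The theorem yields a dynamical characterization of condition (C).

**Corollary 5.3.** *Let $f$ satisfy (A1)–(A2) on a separable infinite-dimensional space. The following assertions are equivalent:*

*(i) $f$ satisfies condition (C);*

*(ii) $f$ is quadratic;*

*(iii) for every well-prepared triple, there is $\nu>1$ with $\|x(t)-\bar x\|=\mathcal O(t^{-\nu})$.*

*Proof.* A quadratic function satisfies (C) with equality and coincides with $\bar f$. So (ii) implies (i) and (iii). Theorem 5.2 with $\psi(t)=t^{-3}\log^{-2}(1+t)$ shows that (iii) implies (ii).

Suppose that (C) holds, and let $\phi$ be the restriction of $f$ to a line through the origin. At any point $s$ where $\phi'''(s)$ exists, (C) gives $\phi'''(s)\tau^3+o(|\tau|^3)\ge0$ for both signs of $\tau$. Thus $\phi'''(s)=0$. Since $\phi''$ is locally Lipschitz continuous, it is constant. Hence $f$ equals its second-order Taylor polynomial at the origin. ∎

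## 6. The case of a fixed constraint

We now prescribe the constraint and the starting point, and we perturb the objective. The spaces $X$ and $Y$ are arbitrary, $f$ may be quadratic, and the initial data are preselected.

For $0<r_1<r_2<\|x_0-\bar x\|$, let $\mathcal P$ be the Fréchet space of functions $g\in\mathcal C^\infty(X)$ that have bounded derivatives of all orders and vanish outside the shell $r_1\le\|x-\bar x\|\le r_2$. For small $g\in\mathcal P$, replacing $f$ by $f+g$ changes neither the minimizer of (P) nor the initial velocity. We denote the corresponding solution and energy by $x_g$ and $E_g$.

**Theorem 6.1.** *Assume (A1)–(A3). Suppose that $\operatorname{ran}A$ is not closed, that $x_0\ne\bar x$, and that $\nabla f(\bar x)\in\operatorname{ran}B$. Then there are radii $r_1,r_2$ and an open neighborhood $\mathcal U$ of $0$ in $\mathcal P$ with the following property. For every positive function $\varphi$ with $\varphi(t)\to0$, the set of $g\in\mathcal U$ such that*

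$$\limsup_{t\to+\infty}\frac{t^3E_g(t)}{\varphi(t)}=+\infty$$

*is residual, and hence dense, in $\mathcal U$.*

*Proof.* Fix $y_0$ with $By_0=-\nabla f(\bar x)$, and let $r_2=\|x_0-\bar x\|/2$. Let $\mathcal U_0$ consist of those $g\in\mathcal P$ with $\sup\|\nabla^2g\|<\alpha/2$ and $\sup\|\nabla^3g\|<1$. The estimates of sections 2–4 hold for $f+g$ with constants independent of $g\in\mathcal U_0$ and of $r_1$.

Write $u_g$, $N_g$ and $m(g)$ for the quantities associated with $f+g$. For $g,\tilde g\in\mathcal U_0$, put $\beta(t)=\nabla(\tilde g-g)(x_g(t))$. Then

$$m(\tilde g)-m(g)=\int_0^\infty\beta\,\mathrm dt+\int_0^\infty\big(N_{\tilde g}(u_{\tilde g})-N_{\tilde g}(u_g)\big)\,\mathrm dt.$$

By (2.2), (3.1) and Lemma 2.3, there is $C_2$, independent of $r_1$, such that

$$\Big\|m(\tilde g)-m(g)-\int_0^\infty\beta\,\mathrm dt\Big\|\le C_2\|\beta\|_{\mathcal L^2(0,\infty)}.\tag{6.1}$$

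The unperturbed solution is not constant. By uniqueness, $\dot x(t)\ne0$ whenever $x(t)=\bar x$, so such times are isolated. As $x(t)\to\bar x$, the solution spends an infinite time in the set $0<\|x-\bar x\|\le r_2/2$. Choose $r_1$ so that it spends a time greater than $C_2^2$ in the set $2r_1\le\|x-\bar x\|\le r_2/2$.

Take $\chi\in\mathcal P$ with $0\le\chi\le1$ and $\chi=1$ on the latter set, and put

$$I(g)=\int_0^\infty\chi(x_g(t))\,\mathrm dt.$$

By (3.1), $x_g(t)$ lies outside the support of $\chi$ for $t>C/r_1$. Continuous dependence on bounded time intervals shows that $I$ is continuous. Thus

$$\mathcal U=\{g\in\mathcal U_0\mid I(g)>C_2^2\}$$

is an open neighborhood of $0$.

The operator $H^{-1}B$ is self-adjoint and positive semidefinite for $\langle H\cdot,\cdot\rangle$, and its range is not closed. Its spectrum therefore contains a strictly decreasing sequence $\mu_n\to0$. Choose unit vectors $w_n$ in the spectral subspaces of disjoint intervals around the $\mu_n$, taking the intervals so short that $\|Bw_n-\mu_nHw_n\|\le\mu_n^2$. These vectors are mutually orthogonal for $\langle H\cdot,\cdot\rangle$, so $w_n\rightharpoonup0$.

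For $k\in\mathbb N$, the set

$$\mathcal F_k=\{g\in\mathcal U\mid t^3E_g(t)\le k\varphi(t)\text{ for all }t\ge k\}$$

is closed in $\mathcal U$. By Baire's theorem, it suffices to show that it has no interior point. Suppose that $g$ is one. Then, for a sufficiently small $\varepsilon>0$, all the functions

$$g_n=g+\varepsilon\chi\,\langle w_n,\cdot-\bar x\rangle$$

belong to $\mathcal F_k$. Lemma 4.2 gives

$$|\langle m(g_n)-m(g),w_n\rangle|\le C\Big(\sqrt{k\varphi(1/\mu_n)}+\mu_n\log(1/\mu_n)\Big)\to0.\tag{6.2}$$

On the other hand,

$$\nabla(g_n-g)(x_g)=\varepsilon\chi(x_g)w_n+\varepsilon\langle w_n,u_g\rangle\nabla\chi(x_g).$$

By dominated convergence, the last term tends to zero in $\mathcal L^1$ and in $\mathcal L^2$. Since $\chi^2\le\chi$, inequality (6.1) yields

$$\liminf_{n\to\infty}\langle m(g_n)-m(g),w_n\rangle\ge\varepsilon\Big(I(g)-C_2\sqrt{I(g)}\Big)>0.$$

This contradicts (6.2). ∎

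*Remark 6.2.* Suppose that $\operatorname{ran}A$ is not closed and $x_0\ne\bar x$. Within the class (A1)–(A3), no hypothesis involving only $A$, $b$, $x_0$ and the germs of $f$ at $x_0$ and $\bar x$ can guarantee $\|x(t)-\bar x\|=\mathcal O(t^{-\nu})$ with $\nu>1$.

Indeed, such a rate makes $u$ integrable, so that $q_0\in\operatorname{ran}B$. Theorem 6.1 with $\varphi(t)=1/\log(2+t)$, together with Lemma 2.1(iv), then gives an arbitrarily small perturbation with the same germs for which every such rate fails. This applies to source conditions of all orders, even when combined with the local version of (C) in [9, Remark 5.2].

## 7. An explicit example

We close with an instance that can be checked by hand.

*Example 7.1.* Let $X=Y=\ell^2$, with canonical basis $(e_j)_{j\ge0}$, and set

$$Ae_j=2^{-j/2}e_j,\qquad b=e_0,\qquad a=\sum_{j\ge0}\frac{e_j}{j+1}.$$

Let $\chi\ge0$ be a non-zero smooth function on $\mathbb R$, with compact support in $(0,1)$ and $|\chi'|\le1/4$. Define

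$$f(x)=\frac12\|x\|^2+\int_0^{\langle a,x\rangle}\chi(s)\,\mathrm ds.$$

Since $\|a\|^2<2$, assumptions (A1)–(A3) hold with $\alpha=1/2$. The minimizer of (P) is $\bar x=e_0$, and the data $x_0=v_0=0$ are preselected.

Near both $x_0$ and $\bar x$, the system (ID) is the heavy ball system with unit friction. The solution for $\bar f$ stays on the line $\mathbb Re_0$ and converges at the rate $\mathcal O(\mathrm e^{-t/2})$.

For $f$ itself, we have $H=\mathrm{Id}$ and $y_0=u_0=-e_0$. Hence

$$m=Ia,\qquad I=\int_0^\infty\chi(\langle a,x(t)\rangle)\,\mathrm dt.$$

The number $I$ is positive because $\langle a,x(t)\rangle$ starts at $0$ and tends to $1$. Corollary 4.3, with $w_j=e_j$ and $\sigma_j=I/(j+1)$, gives a constant $c>0$ such that, for all large $t$,

$$E(t)\ge\frac c{t^3\log^2t}\quad\text{and}\quad\|x(t)-\bar x\|\ge\frac c{t\log t}.$$

The damping differs from the identity only during a bounded time interval. This is enough to turn exponential convergence into convergence within a logarithmic factor of $1/t$.
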